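# Inexact M-IHS: A Constant Forcing Term Can Cost a Factor of the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

The inexact Momentum Iterative Hessian Sketch (M-IHS) avoids matrix decompositions by solving each sketched system with Conjugate Gradients (CG), stopped at a constant relative residual $\tau$. Experiments suggest that this preserves the convergence rate of the exact scheme. We determine its worst case in exact arithmetic.

Let $\kappa$ be the condition number of the Hessian, let $\epsilon$ be the sufficiently small distortion of the sketch, and let $\tau\le1/2$. For the standard momentum parameters, or without momentum, $O((1+\epsilon^2\tau^2\kappa)\log(1/\eta)+\log(1/\epsilon))$ outer iterations give accuracy $\eta$. The term $\epsilon^2\tau^2\kappa\log(1/\eta)$ is necessary. When $\epsilon^2\tau^2\kappa$ is large, there is a least squares problem on which a Gaussian sketch attains it with probability nearly $1/2$. Thus the iteration count can be linear in $\kappa$, which is worse than the bound for CG with no preconditioner.

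For the scheme without momentum, we also show that replacing CG by MINRES lowers the worst-case exponent of $\kappa$ from $1$ to between $1/2$ and $1/2+\gamma$, where $\gamma\to0$ as $\epsilon\to0$.

## 1 Introduction

Given $A\in\mathbb R^{n\times d}$, measurements $b$ and a regularization parameter $\lambda$, consider the regularized Least Squares (LS) problem

$$x^*=\operatorname*{argmin}_x\ \tfrac12\|Ax-b\|^2+\tfrac\lambda2\|x\|^2. \tag{1}$$

We assume that its Hessian $H=A^TA+\lambda I$ is positive definite, with condition number $\kappa$. For $\eta\in(0,1/2]$, a vector $x$ is *$\eta$-optimal* if $\|x-x^*\|_H\le\eta\|x^*\|_H$. CG finds such a vector in $O(\sqrt\kappa\log(1/\eta))$ iterations, each of which reads all of $A$.

Randomized preconditioning removes the dependence on $\kappa$. A sketching matrix $S\in\mathbb R^{m\times n}$ is drawn so that $\widehat H=(SA)^TSA+\lambda I$ satisfies

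$$(1-\epsilon)\widehat H\preceq H\preceq(1+\epsilon)\widehat H. \tag{2}$$

For Gaussian sketches it suffices to take $m$ of order $\mathrm{sd}_\lambda(A)/\epsilon^2$, where $\mathrm{sd}_\lambda(A)=\operatorname{tr}(AH^{-1}A^T)$ is the statistical dimension. If systems with $\widehat H$ are solved exactly, as in Blendenpik [3] and the Iterative Hessian Sketch (IHS) [2], then $O(\log(1/\eta))$ iterations suffice. The price is a decomposition of $SA$.

Ozaslan, Pilanci and Arikan [1] avoid this decomposition with the inexact M-IHS. Starting from $x^0=x^1=0$, it computes

$$g^i=A^T(b-Ax^i)-\lambda x^i,\qquad x^{i+1}=x^i+\alpha\Delta x^i+\beta(x^i-x^{i-1}). \tag{3}$$

The step $\Delta x^i$ comes from a Krylov sub-solver for $\widehat H\Delta x=g^i$, started at zero and stopped by the test

$$\|g^i-\widehat H\Delta x^i\|\le\tau\|g^i\|. \tag{4}$$

Their sub-solver generates the CG iterates in exact arithmetic. They fix the *forcing term* $\tau$ heuristically, and observe that $\tau=0.1$ essentially reproduces the rate of the exact scheme. Residual tests of this kind are also common in subsampled Newton methods [9].

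Either approximation is harmless when used alone. If $\widehat H=H$, $\alpha=1$ and $\beta=0$, the gradient norm contracts by $\tau$ at every step [4]. For the two approximations together, the known rates that are independent of $\kappa$ need more than a constant in (4):

- The classical analyses of inner and outer iterations [5, 6] control the residual in a norm weighted by the preconditioner.
- Analyses of subsampled Newton methods take $\tau$ of order $\kappa^{-1/2}$ or $\kappa^{-1}$ [7, 8].
- Multi-level sketched preconditioning [10] also uses inner tolerances that shrink with $\kappa$.

These are sufficient conditions. To our knowledge, it has remained open whether they reflect the behaviour of the algorithm, and how slow it can be when $\tau$ is constant.

## 2 Contributions

We show that the answer is governed by the single parameter

$$\chi=\epsilon\,\tau\sqrt\kappa .$$

Theorem 1 gives an upper bound of order $1+\chi^2$ iterations per halving of the error. Theorem 2 gives a matching lower bound for CG. It holds for a Gaussian sketch drawn after the problem is fixed, with probability nearly $1/2$, and it covers the momentum parameters of [1]. Hence $\tau=O(1/(\epsilon\sqrt\kappa))$ is necessary and sufficient for a worst-case rate bounded away from one.

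Theorem 3 separates CG from MINRES. Without momentum and for small $\epsilon$, the worst case with MINRES lies between order $\chi$ and order $(1+\chi)\kappa^\gamma$. Fong and Saunders [11] argued in favour of MINRES when a solver is stopped early. Here the advantage is a polynomial factor in the number of outer iterations.

The upper bounds use only (2), so they apply to any fixed Hessian approximation of a quadratic objective.

The proofs draw on several known ideas. The lower bounds build on the zigzag of steepest descent [12, 13]. Theorem 2 also uses the fact that CG residual norms can be prescribed [14], and the relation between CG and MINRES residuals [15]. Theorem 3 rests on a bound for the length of the path of the iterates. Such bounds for gradient descent are studied in [16].

## 3 Convergence of the inexact M-IHS

Throughout, arithmetic is exact, $\Delta x^i$ is the first CG or MINRES iterate satisfying (4), and

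$$0<\epsilon\le\tfrac1{10},\qquad 0<\tau\le\tfrac12,\qquad 0\le\beta\le\epsilon^2,\qquad 1-2\epsilon^2\le\alpha\le1. \tag{5}$$

This includes the plain IHS ($\alpha=1$, $\beta=0$) and the parameters of Theorem 1 in [1]. It also includes the choice $\beta=\mathrm{sd}_\lambda(A)/m$, $\alpha=(1-\beta)^2$ of [1], whenever $\mathrm{sd}_\lambda(A)/m\le\epsilon^2$.

Let $\hat h_l$ be the eigenvalues of $\widehat H$, and define

$$w^i=\widehat H^{-1/2}g^i,\quad y^i=\widehat H^{1/2}\Delta x^i,\quad v^i=\widehat H^{1/2}(x^i-x^{i-1}),\quad M=I+F=\widehat H^{-1/2}H\widehat H^{-1/2}.$$

Condition (2) says that $\|F\|\le\epsilon$, and (3) becomes

$$v^{i+1}=\alpha y^i+\beta v^i,\qquad w^{i+1}=w^i-Mv^{i+1},\qquad E_i:=\|x^i-x^*\|_H^2=(w^i)^TM^{-1}w^i. \tag{6}$$

We use the following standard facts. After $j$ steps, either sub-solver has residual $p(\widehat H)g$, where $\deg p=j$ and $p(0)=1$. In the eigenbasis of $\widehat H$, the polynomial $p$ is orthogonal to all polynomials of lower degree. The measure is $\sum g_l^2\delta_{\hat h_l}$ for CG and $\sum\hat h_lg_l^2\delta_{\hat h_l}$ for MINRES. The roots of $p$ lie between the extreme points of the support. MINRES minimizes the residual norm, and the residual norms $c_j$ of CG and $r_j$ of MINRES satisfy [15]

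$$c_j^{-2}=r_j^{-2}-r_{j-1}^{-2}. \tag{7}$$

Finally, $w^Ty\ge\|y\|^2$. This is an equality for CG. For MINRES it is the case $\mu=0$ of identity (16) below.

**Theorem 1.** *Assume (2) and (5). With either sub-solver, the iterates are $\eta$-optimal after at most*

$$C\left((1+\chi^2)\log(1/\eta)+\log(1/\epsilon)\right)$$

*outer iterations, where $C$ is an absolute constant.*

*Proof.* By (6), $E_{i-1}=E_i+2(w^i)^Tv^i+\|v^i\|_M^2$. Expanding $E_{i+1}$ and substituting this identity gives

$$E_{i+1}-\beta E_i=E_i-\beta E_{i-1}-2\alpha(w^i)^Ty^i+\beta\|v^i\|_M^2+\|v^{i+1}\|_M^2 .$$

Put $L_i=E_i-\beta E_{i-1}+\frac14\|v^i\|^2$ and $d_i^2=\|y^i\|^2+\|v^i\|^2$. We have $E_{i-1}\le2E_i+2\|v^i\|_M^2$, and by convexity $\|v^{i+1}\|^2\le\|y^i\|^2/(1-\beta)+\beta\|v^i\|^2$. Together with (5), these give

$$L_i\ge0.98E_i,\qquad L_{i+1}\le L_i-d_i^2/5. \tag{8}$$

Next, $g^{i+1}=(g^i-\widehat H\Delta x^i)+\widehat H^{1/2}(y^i-Mv^{i+1})$, and $\|y^i-Mv^{i+1}\|\le2\epsilon d_i$. With $\rho_i=\tau\|g^i\|/\hat h_{\min}^{1/2}$, the test (4) therefore implies

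$$\|w^i\|\le\|y^i\|+\rho_i,\qquad\rho_{i+1}\le\rho_i/2+3\chi d_i. \tag{9}$$

In particular, $\rho_{i+1}^2\le\rho_i^2/2+18\chi^2d_i^2$. Hence $\Psi_i=L_i+\rho_i^2/(180(1+\chi^2))$ satisfies

$$\Psi_{i+1}\le\Psi_i-\frac{d_i^2+\rho_i^2}{360(1+\chi^2)} .$$

The first inequality in (9) gives $\Psi_i=O(d_i^2+\rho_i^2)$. So $\Psi_i$ contracts by a factor $1-c/(1+\chi^2)$ per step, with $c>0$ absolute.

It remains to bound the starting value. We have $\rho_1\le2\chi\sqrt{E_1}/\epsilon$, and $d_i^2\le5E_1$ by (8). After $\lceil\log_2(1/\epsilon)\rceil$ steps, (9) gives $\rho_i=O(\chi\sqrt{E_1})$, and thus $\Psi_i=O(E_1)$. ∎

**Corollary 1.** *Assume (2) and (5).*

1. *If $\tau\le1/(\epsilon\sqrt\kappa)$, then $O(\log(1/(\epsilon\eta)))$ outer iterations suffice.*
2. *If the right side of (4) is replaced by $\mathrm{tol}_i=\min\{\tau\|g^i\|,\mathrm{tol}_{i-1}/2\}$, with $\mathrm{tol}_0=\infty$, then $O(\log(\kappa/\eta))$ outer iterations suffice.*

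*Proof.* The first claim is the case $\chi\le1$. For the second, take $\rho_i=\mathrm{tol}_i/\hat h_{\min}^{1/2}$, so that $\rho_{i+1}\le\rho_i/2$. Then $L_i+\rho_i^2$ contracts by an absolute factor, and its starting value is $O(\kappa E_1)$. ∎

Geometrically decreasing tolerances are a familiar device. The next theorem shows that some modification of this kind is needed.

### 3.1 A matching lower bound for the CG sub-solver

**Theorem 2.** *For every $\delta\in(0,1/2)$ there are an integer $d$ and constants $C_0\ge d$ and $C_1$ with the following property. Let (5) hold with $\epsilon\le1/C_1$. Let $n\ge d$ and $\lambda>0$, and let $\kappa$ be such that $\chi^2\ge2C_1$. Let $S$ have $m=\lceil C_0/\epsilon^2\rceil$ rows and independent $N(0,1/m)$ entries.*

*Then there are deterministic $A\in\mathbb R^{n\times d}$ and $b$, with Hessian of condition number $\kappa$, such that with probability at least $1/2-\delta$, condition (2) holds and the iteration with the CG sub-solver satisfies*

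$$E_{i+1}\ge(1-C_1/\chi^2)E_i\qquad\text{for all }i\ge1 .$$

*In particular, it needs at least $\chi^2\log(1/\eta)/C_1$ outer iterations to become $\eta$-optimal.*

The mechanism is a feedback loop. On the two smallest eigenvalues, the sub-solver in effect takes one step of steepest descent. The sketching error passes a small part of this step to the large eigenvalues, where it produces a large gradient. That gradient loosens the next test (4), so the sub-solver again stops too early.

*Proof.*

**The instance.** Choose $B_0\ge2$ so that a standard normal variable has modulus in $(1/B_0,B_0)$ with probability above $1-\delta/4$. Put $K_0=100B_0^2$ and $J=\lceil2000K_0^4\rceil$. For a positive measure $\sigma$, define

$$q_j(\sigma)=\min\left\{\int p^2d\sigma\Big/\int d\sigma:\ \deg p\le j,\ p(0)=1\right\}.$$

Let $\mathcal B$ be the $J\times J$ lower bidiagonal matrix of ones, and let $T=\mathcal B\mathcal B^T/4$. The spectral measure $\nu=\sum_k\nu_k\delta_{s_k}$ of $T$ at $e_1$ has $J$ atoms in $(0,1]$. For $1\le j<J$, the $j$-th CG residual norm for $Tx=e_1$ is $T_{j+1,j}|e_j^TT_j^{-1}e_1|=1$, where $T_j$ is the leading $j\times j$ block. By (7), $q_j(\nu)=1/(j+1)$ for $j<J$.

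The corresponding moment matrices of $\nu$ are nonsingular, so these values are continuous in the moments. Fix $\zeta\le1/4$ such that

$$|q_j(\sigma)-1/(j+1)|\le1/J\qquad(j<J) \tag{10}$$

whenever the moments of $\sigma$ of orders $0,\dots,2J$ are within $2\zeta$ of those of $\nu$.

For an integer $n_0\ge K_0^2$, place $\lceil n_0\nu_k/s_k\rceil$ points in each interval $[s_k,s_k+1/n_0]$. Choose all points distinct and call them $h_1,\dots,h_L$. Let $\Gamma'$ be the open set of vectors $(\gamma_0,\dots,\gamma_L)$ with nonzero entries such that

- $1/B_0<|\gamma_0|<B_0$, and
- the moments of orders $0,\dots,2J$ of $n_0^{-1}\sum_{l=1}^Lh_l\gamma_l^2\delta_{h_l}$ differ from those of $\nu$ by less than $\zeta$.

By the law of large numbers, we can fix $n_0$ so that $\Gamma'$ contains the all-ones vector and has standard Gaussian measure above $1-\delta/2$. Choose bounded open sets $\Gamma_0$ and $\Gamma$ with the same two properties, such that $\overline{\Gamma_0}\subset\Gamma$ and $\overline\Gamma\subset\Gamma'$.

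Let $d=L+3$ and $\theta=\sqrt{n_0}/K_0$. We index the coordinates by $0,1,\dots,L,+,-$ and set

$$h_0=(3B_0\theta/\tau)^2,\qquad h_+=\theta^2/m,\qquad h_-=h_0/\kappa,\qquad\xi=\frac{h_-}{h_+}=\frac{9B_0^2m}{\tau^2\kappa}.$$

After rescaling, we may assume $\lambda=h_-/2$. Take $A=U\operatorname{diag}(\sqrt{h_l-\lambda})$ with $U^TU=I$, so that $H=\operatorname{diag}(h_l)$. Choose $b$ so that $\bar w=H^{-1/2}A^Tb$ has the entries

$$\bar w_l=2/\sqrt m\quad(0\le l\le L),\qquad\bar w_+=1,\qquad\bar w_-=\xi^{-1/2}.$$

**The good event.** Put $G=\sqrt m\,(I-U^TS^TSU)$. As $m\to\infty$, its entries on and above the diagonal converge jointly in law to independent centred normal variables, with variance $1$ off the diagonal. So there is $B\ge d$ such that, for large $m$, the event

$$(G_{l+})_{l=0}^L\in\Gamma_0,\qquad G_{++}>1/B,\qquad\|G\|<B$$

has probability at least $1/2-\delta$. We work on this event and set $C_0=4B^2$.

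From now on, implied constants depend only on $\delta$. We write $o(1)$ for quantities that tend to zero as $m\to\infty$ and $\xi\to0$, uniformly in everything else. Since $\xi=O(\chi^{-2})$, a large $C_1$ makes them as small as required.

**The sketched Hessian.** We have $\widehat H=H^{1/2}(I+\mathcal E)H^{1/2}$, where $\mathcal E=-\Sigma G\Sigma/\sqrt m$ and $\Sigma=\operatorname{diag}(\sqrt{1-\lambda/h_l})$. Thus $\|\mathcal E\|\le\epsilon/2$. This gives (2), and also $\hat h_l=h_l(1+O(m^{-1/2}))$.

Write $\widehat H=VXV^T$ with $X=\operatorname{diag}(\hat h_l)$, and let $Z=H^{1/2}VX^{-1/2}$. Then $Z^T(I+\mathcal E)Z=I$ and $H(I+\mathcal E)Z=ZX$. The second identity reads

$$(\hat h_j-h_l)Z_{lj}=h_l(\mathcal EZ)_{lj}.$$

The relative gaps between the $h_l$ are bounded below. Therefore, with suitable signs for the eigenvectors,

$$Z_{lj}=O\big(m^{-1/2}\min\{1,h_l/h_j\}\big)\quad(l\ne j),\qquad Z_{ll}=1+O(m^{-1/2}). \tag{11}$$

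We now use the eigenbasis of $\widehat H$. In this basis $F=Z^TZ-I=-Z^T\mathcal EZ$, so

$$F_{l+}=(G_{l+}+o(1))/\sqrt m\qquad\text{for every index }l\ne-.$$

**The trap.** For a state $(w,v)$ with $g_-\ne0$, put

$$u=|g_-|/\hat h_+^{1/2},\qquad a=g_+/g_-,\qquad\omega=G_{++}/\sqrt m,\qquad z=\log|a|-\omega .$$

Thus $|w_+|=|a|u$ and $|w_-|=(1+o(1))u/\sqrt\xi$. Call the state *trapped* if, for some $\gamma\in\Gamma$ and some $k$ with $1\le|k|\le3$,

$$|z|\le\tfrac14,\qquad\|v\|\le3u,\qquad w_l=k\gamma_lu/\sqrt m\quad(0\le l\le L). \tag{12}$$

By (11), each entry of $w^1=Z^T\bar w$ is $1+o(1)$ times the corresponding entry of $\bar w$. Since $v^1=0$, the first state is trapped.

Consider any trapped state. By homogeneity we may assume $|g_-|=1$. Then

$$g_l=(1+o(1))(k/\theta)\sqrt{h_l}\,\gamma_l\qquad(0\le l\le L),$$

and these entries are bounded away from zero. Put $K^2=\sum_{l=1}^Lg_l^2$ and $\Lambda=1+a^2$. Our choices give

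$$K_0/2\le K\le4K_0,\qquad1\le\Lambda\le2.7,\qquad2\le\tau|g_0|\le10B_0^2 .$$

Consequently

$$4\le\tau^2\|g\|^2\le0.29\,(K^2+\Lambda). \tag{13}$$

**CG does not stop before step $d-1$.** Let $q_j=q_j(\sum_{l=1}^Lg_l^2\delta_{\hat h_l})$. Dividing this measure by $k^2K_0^2$ shows that (10) applies to it. We claim that

$$\Lambda+K^2q_j-o(1)\le r_j^2\le\Lambda+K^2q_{j-1}\qquad(1\le j\le L+1).$$

For the upper bound, multiply the polynomial that defines $q_{j-1}$ by $1-s/\hat h_0$. The product vanishes at $\hat h_0$. Its roots exceed $\hat h_+$, so it has modulus at most one at $\hat h_\pm$.

For the lower bound, let $p$ be the MINRES polynomial. The upper bound shows that $p(\hat h_l)=O(1)$ for $0\le l\le L$. Interpolating $p$ at these $L+1$ points and at $0$ gives $p(\hat h_\pm)=1+O(1/m)$. The claim follows.

Let $\phi(q)=1/(\Lambda+K^2q)$, and read $\phi(q_{-1})$ as $0$. By (7),

$$c_j^{-2}\le\phi(q_j)-\phi(q_{j-2})+o(1).$$

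The function $t\mapsto\phi(1/t)=t/(\Lambda t+K^2)$ is concave and vanishes at $0$. Its increments over intervals of length $2$ are therefore at most $2/(K^2+\Lambda)$. Also $|\phi'|\le K^2$. Using (10) for $j<J$, and $q_{j-2}\le3/J$ for $j\ge J$, we obtain

$$c_j^{-2}\le\frac2{K^2+\Lambda}+\frac{3K^2}J+o(1)<\frac3{K^2+\Lambda}.$$

By (13), the test fails for all $j\le L+1=d-2$.

**CG stops at step $d-1$.** Let $p$ be the CG polynomial of degree $d-1$, and let $\Pi(s)=\prod_l(s-\hat h_l)$. Since there are only $d$ points, orthogonality to all lower degrees forces $g_l^2p(\hat h_l)\Pi'(\hat h_l)$ to be independent of $l$. With $p_-=p(\hat h_-)$, this gives

$$p(\hat h_+)=-p_-a^{-2}(1+O(1/m)),\qquad p(\hat h_l)=O(1/m)\,p_-/g_l^2\quad(0\le l\le L). \tag{14}$$

At $s=0$, the Lagrange basis polynomial of the node $\hat h_-$ equals $1+O(\xi)$, and all the others are $O(\xi)$. Hence $p(0)=1$ implies $p_-=1+O(\xi)$. It follows that

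$$c_{d-1}^2=1+a^{-2}+o(1)<4,$$

and by (13) the test is passed.

**The next state is trapped.** The step is $y=(I-p(X))w$. By (14),

$$y_+=w_+(1+a^{-2}+o(1)),\qquad\|y-y_+e_+\|=o(u).$$

Let primes denote the next state. Since $\beta$ and $1-\alpha$ are $O(1/m)$, (6) gives

$$w'=p(X)w-y_+Fe_++o(u/\sqrt m).$$

In coordinates,

$$\begin{aligned}
w_l'&=-y_+(G_{l+}+o(1))/\sqrt m\qquad(0\le l\le L),\\
w_+'&=-p_-a^{-2}w_+\big(1+\omega(1+a^2)+o(m^{-1/2})\big),\\
w_-'&=p_-w_-\big(1+o(m^{-1/2})\big).
\end{aligned}$$

Thus $u'=(1+o(1))u$, and $|y_+|/u'=|a|+|a|^{-1}+o(1)$ lies in $[1.9,2.2]$. This gives $\|v'\|\le3u'$. It also gives the last condition in (12), with $k'=-y_+/u'$, because $\overline{\Gamma_0}\subset\Gamma$.

Dividing $w_+'$ by $w_-'$ and taking logarithms yields

$$-z'=z-\omega(e^{2z}-1)+o(m^{-1/2}).$$

The map $z\mapsto z-\omega(e^{2z}-1)$ is increasing on $[-\frac14,\frac14]$. At both endpoints its modulus is at most $(1-\omega)/4$. Since $\omega>1/(B\sqrt m)$, this margin absorbs the error term, and $|z'|\le1/4$. By induction, every state is trapped.

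**The rate.** Let $\pi_{i+1}=(w^i)^Tv^{i+1}$ and $\pi_1=0$. By (6) and the CG identity $w^Ty=\|y\|^2$,

$$E_i-E_{i+1}\le2\pi_{i+1},\qquad\pi_{i+1}\le\|y^i\|^2+\beta\pi_i .$$

We have $\|y^i\|\le3u_i$ and $u_{i-1}\le2u_i$, so induction gives $\pi_{i+1}\le10u_i^2$. On the other hand,

$$E_i\ge(w_-^i)^2/(1+\epsilon)\ge2u_i^2/(3\xi).$$

Hence $E_{i+1}\ge(1-30\xi)E_i$, and $\xi=O(\chi^{-2})$. ∎

**Remark 1.** As printed, the sub-solver of [1] returns the CG iterate that follows the first one to pass the test. Theorem 2 also holds for this rule, already with $d=3$.

To see this, delete $h_1,\dots,h_L$ and the moment conditions, and take $\theta=1$. A trapped state then has $r_1^2\le\Lambda\le2.7$ and $r_0^2\ge16$. By (7), $c_1^2<4\le\tau^2\|g\|^2$. The test is passed at step $1$, so step $2=d-1$ is returned. The derivation of (14) and the last two parts of the proof are unchanged.

### 3.2 MINRES as the sub-solver

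**Theorem 3.** *Assume (5) with $\alpha=1$ and $\beta=0$, and use the MINRES sub-solver.*

1. *For every $\gamma>0$ there are $\epsilon_\gamma,C_\gamma>0$ such that, if (2) holds with $\epsilon\le\epsilon_\gamma$, the iterates are $\eta$-optimal after $C_\gamma(1+\chi)\kappa^\gamma\log(1/\eta)$ outer iterations.*
2. *If $\chi$ exceeds an absolute constant, there are a problem with $d=3$, $\lambda=0$ and condition number within $10\%$ of $\kappa$, and a deterministic sketch satisfying (2), for which $\Omega(\chi\log(1/\eta))$ outer iterations are needed.*

Theorem 1 rests on a bound for $\sum\|y^i\|^2$. For part 1 we bound $\sum\|y^i\|$ instead.

Assign to step $i$ the *duration* $t_i=-p'(0)$, where $p$ is its MINRES polynomial. This is the sum of the reciprocal roots of $p$, so $t_i\ge1/\hat h_{\max}$. Fix $R\ge2$. For $\mu\ge0$, define

$$V_i(\mu)=(g^i)^T(H+\mu I)^{-1}g^i,\qquad D_i(\mu)=V_i(\mu)-V_{i+1}(\mu),\qquad\Theta_i(\mu)=V_i(R\mu)-V_i(\mu)/R .$$

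Then $V_i(0)=E_i$, and

$$\Theta_i(\mu)=(1-1/R)\,(g^i)^T(H+\mu I)^{-1}H(H+R\mu I)^{-1}g^i\ge0. \tag{15}$$

**Lemma 1.** *Use MINRES with $\alpha=1$ and $\beta=0$. Let (2) hold with $\epsilon\le c/R^2$, for a sufficiently small absolute constant $c$. If $\mu t_i\le1$, then:*

- *(a) $\|y^i\|^2\le10D_i(\mu)$;*
- *(b) $0\le D_i(R\mu)\le3D_i(\mu)$;*
- *(c) $D_i(\mu)\ge\frac18\min\{1,R\mu t_i\}\,\Theta_i(\mu)$;*
- *(d) $D_i(0)\ge\frac15\min\{1,\hat h_{\min}t_i\}\,E_i$.*

*Proof.* We drop the index $i$. Put $\widehat Q_\mu=\widehat H(\widehat H+\mu I)^{-1}$ and $\sigma=\sum w_l^2\delta_{\hat h_l}$. If $H$ were equal to $\widehat H$, the decrease $D(\mu)$ would be

$$\widehat D(\mu)=2w^T\widehat Q_\mu y-y^T\widehat Q_\mu y=\int\frac s{s+\mu}(1-p^2)\,d\sigma(s).$$

The polynomial $p$ is orthogonal to lower degrees for the measure $s^2d\sigma$. Hence, for every polynomial $q$ with $\deg q\le\deg p$,

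$$\int\frac{pq}{s+\mu}s^2d\sigma=q(-\mu)\int\frac p{s+\mu}s^2d\sigma .$$

Apply this to $q=(1-p)/s$ and to $q=p$. Since $1-p^2=(1-p)^2+2p(1-p)$, we get

$$\widehat D(\mu)=\int\frac s{s+\mu}\left[(1-p)^2+2\psi(\mu)\,s\,p^2\right]d\sigma,\qquad\psi(\mu)=\frac{1-1/p(-\mu)}\mu, \tag{16}$$

with $\psi(0)=t$.

The roots of $p$ are positive. So $1/p(-\mu)$ is convex, which makes $\psi$ and $\widehat D$ nonincreasing in $\mu$. Also $p(-\mu)\ge1+\mu t$, so $\psi(\mu)\ge1/(\mu+1/t)$. The inequality $(1-p)^2+ap^2\ge a/(1+a)$ for $a\ge0$ now gives

$$\widehat D(\mu)\ge\max\left\{y^T\widehat Q_\mu y,\ w^T\widehat Q_\mu\widehat Q_{\mu+1/t}w\right\}. \tag{17}$$

For $s<1/t$ we have $0\le1-p(s)\le ts$. Use the first bound in (17) on $s\ge1/t$ and the second on $s<1/t$. This gives

$$y^T(I-\widehat Q_\mu)y\le\mu t(3+\mu t)\widehat D(\mu),\qquad\|y\|^2\le\big(1+\mu t(3+\mu t)\big)\widehat D(\mu). \tag{18}$$

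For $\mu>0$, (17) also gives $\|\widehat Q_\mu w\|^2\le(1+1/(\mu t))\widehat D(\mu)$.

We now pass to the true Hessian. Let $Q_\mu=(\widehat Q_\mu^{-1}+F)^{-1}$. Then

$$V(\mu)=w^TQ_\mu w,\qquad D(\mu)=2w^TQ_\mu My-y^TMQ_\mu My .$$

The resolvent identity gives

$$Q_\mu M-\widehat Q_\mu=Q_\mu F(I-\widehat Q_\mu),\qquad\|(Q_\mu-\widehat Q_\mu)w\|\le2\epsilon\|\widehat Q_\mu w\|,$$

and hence $\|MQ_\mu M-\widehat Q_\mu\|=O(\epsilon)$. Whenever $\mu t\le R$, it follows that

$$|D(\mu)-\widehat D(\mu)|\le O(\epsilon)\left(\|\widehat Q_\mu w\|\,\|(I-\widehat Q_\mu)y\|+\|y\|^2\right)\le O(\epsilon R^2)\widehat D(\mu)\le\tfrac12\widehat D(\mu).$$

Now (a) follows from (18), (b) from the monotonicity of $\widehat D$, and (d) from (17) with $\mu=0$.

For (c), use (15) and $\widehat Q_{R\mu}\preceq\widehat Q_\mu\preceq R\widehat Q_{R\mu}$ to get

$$\Theta(\mu)\le(Q_\mu w)^TMQ_{R\mu}w\le(1+O(\epsilon R))\,w^T\widehat Q_\mu\widehat Q_{R\mu}w\le2w^T\widehat Q_\mu\widehat Q_{R\mu}w .$$

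If $\mu t\le1$, then $\widehat Q_{\mu+1/t}\succeq\frac12\min\{1,R\mu t\}\widehat Q_{R\mu}$. Combining these two bounds with (17) proves (c). ∎

*Proof of Theorem 3.*

**Path length of a run of bounded duration.** Choose a power of two $R\ge2$ with $2+3\log_2R\le R^\gamma$, and set $\epsilon_\gamma=c/R^2$. Define $P(\mu)=0$ for $\mu>\hat h_{\max}$, and otherwise

$$P(\mu)=\sqrt{10R}+(2+3\log_2R)P(R\mu).$$

Then $P(\hat h_{\min})=O_\gamma(\kappa^\gamma)$. We claim that, for $\mu>0$, every run $I$ of consecutive steps with total duration at most $1/\mu$ satisfies

$$\sum_{i\in I}\|y^i\|\le P(\mu)\sqrt{\mathcal D},\qquad\text{where }\mathcal D=\sum_{i\in I}D_i(\mu). \tag{19}$$

If $\mu>\hat h_{\max}$, the run is empty. Otherwise, assume the claim for $R\mu$. Split $I$ into blocks, closing a block as soon as its duration exceeds $1/(R\mu)$. There are at most $R$ blocks. Let $\mathcal D_l$ be the decrease of $V(R\mu)$ over block $l$. By (b), $V(R\mu)$ is nonincreasing along $I$, and $\mathcal D_1\le3\mathcal D$.

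Suppose that block $l$ is not the last. Over the first $l$ blocks, the numbers $\min\{1,R\mu t_i\}$ sum to at least $l$. By (c), one of these steps has $\Theta_i(\mu)\le8\mathcal D/l$. Since $\Theta(\mu)\ge0$ at the end of $I$,

$$\sum_{l'>l}\mathcal D_{l'}\le V_i(R\mu)-V_{\rm end}(R\mu)\le\Theta_i(\mu)+\mathcal D/R\le9\mathcal D/l .$$

Applying the Cauchy–Schwarz inequality on each range $2^j<l'\le2^{j+1}$ gives

$$\sum_l\sqrt{\mathcal D_l}\le(2+3\log_2R)\sqrt{\mathcal D}.$$

By (a), the last steps of all the blocks together contribute at most $\sqrt{10R\mathcal D}$ to the sum in (19). By induction, the other steps of block $l$ contribute at most $P(R\mu)\sqrt{\mathcal D_l}$. This proves (19).

**The upper bound.** Start at any step $i_0$, and split all later steps into blocks in the same way, now with threshold $1/\hat h_{\min}$. By (19), and (a) with $\mu=0$, a block that starts at step $i$ has path length at most $(P(\hat h_{\min})+\sqrt{10})\sqrt{E_i}$. By (d), each completed block multiplies $E$ by at most $e^{-1/5}$. Therefore

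$$\sum_{i\ge i_0}\|y^i\|=O_\gamma(\kappa^\gamma)\sqrt{E_{i_0}} .$$

Since $\beta=0$, (9) holds with $\|y^i\|$ in place of $d_i$. Also $\rho_{i_0}=O(\sqrt{\kappa E_{i_0}})$. Summing (9) gives

$$\sum_{i\ge i_0+\lceil\log_2\kappa\rceil}\sqrt{E_i}=O_\gamma\big((1+\chi)\kappa^\gamma\big)\sqrt{E_{i_0}} .$$

The sequence $E_i$ is nonincreasing. So the error halves within $O_\gamma((1+\chi)\kappa^\gamma)$ steps of any $i_0$, which proves part 1.

**The lower bound.** Take

$$\widehat H=\operatorname{diag}(1,\theta,h),\qquad h=1/\kappa,\qquad\theta=\chi h/4,\qquad g=(K,a,1),\qquad a^2=\frac{h(1-h)}{\theta(1-\theta)},$$

where $K\ge1$ is chosen below. Let $p$ be the MINRES polynomial of degree two. As in (14), the product $\hat h_lg_l^2p(\hat h_l)\Pi'(\hat h_l)$ is independent of $l$. With $\varrho=p(h)$, this gives

$$p(\theta)=-\varrho,\qquad p(1)=\frac{\varrho\,h(\theta-h)}{K^2(1-\theta)} .$$

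Interpolation at zero shows that $1-O(1/\chi)\le\varrho<1$. Hence $r_2=1+O(1/\chi)$, uniformly in $K\ge1$. By continuity, some $K\in[1,2/\tau]$ gives $r_2=\tau\|g\|$. MINRES residuals decrease strictly for a positive definite matrix, so the sub-solver stops exactly at step two.

Let $\tilde y$ consist of the first two entries of $y$. Then $\|\tilde y\|\ge a/\sqrt\theta\ge4/(\epsilon\tau)$. The vector $f=((\varrho+p(1))K,0)$ has norm at most $4/\tau$. A scaled reflection therefore gives a symmetric $2\times2$ matrix $\tilde F$ with $\tilde F\tilde y=f$ and $\|\tilde F\|\le\epsilon$.

Set $M=\operatorname{diag}(I+\tilde F,1)$ and $H=\widehat H^{1/2}M\widehat H^{1/2}$. This instance is realized by $A=H^{1/2}$, $S=\widehat H^{1/2}H^{-1/2}$ and $b=H^{-1/2}g$. By construction,

$$w-My=\varrho\operatorname{diag}(-1,-1,1)\,w .$$

The sign matrix commutes with $\widehat H$ and $M$, so the same step repeats up to signs and scale. Thus $E_{i+1}=\varrho^2E_i$ for all $i$. ∎

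## 4 Comparisons

Table 1 lists worst-case iteration counts for fixed, sufficiently small $\epsilon$, fixed $\tau\le1/2$ and large $\kappa$.

**Table 1.** Outer iterations needed for an $\eta$-optimal solution.

| Scheme | Iterations | Source |
|---|---|---|
| CG without a preconditioner | $O(\sqrt\kappa\log(1/\eta))$ | classical |
| Sketched Hessian, exact solves | $O(\log(1/\eta))$ | [1, 2] |
| Exact Hessian, test (4), no momentum | $O(\log(\kappa/\eta))$ | [4] |
| Sketched Hessian, CG, test (4) | $\Theta(\epsilon^2\tau^2\kappa\log(1/\eta))$ | Theorems 1 and 2 |
| Sketched Hessian, MINRES, test (4), no momentum | $\Omega(\epsilon\tau\kappa^{1/2}\log(1/\eta))$ and $O_\gamma(\epsilon\tau\kappa^{1/2+\gamma}\log(1/\eta))$ | Theorem 3 |
| Sketched Hessian, decreasing tolerance | $O(\log(\kappa/\eta))$ | Corollary 1 |

These results do not conflict with the experiments of [1]. The numbers reported for their regularized over-determined comparison correspond to $\sqrt\kappa\approx20$. With $\tau=0.1$, the parameter $\chi$ is then of order one, whereas our lower bounds concern large $\chi$. We report no experiments of our own and have not optimized the constants.

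## 5 Conclusions

A sketched Hessian and a constant forcing term each preserve fast convergence when used alone. Used together with a CG sub-solver, they can require a number of outer iterations proportional to the condition number. For small $\epsilon$, the worst-case cost per halving of the error is of order $1+\epsilon^2\tau^2\kappa$, and on suitable problems nearly half of all Gaussian sketches attain it. Without momentum, MINRES reduces the dependence on $\kappa$ almost to its square root. A decreasing tolerance makes the dependence logarithmic and still needs no matrix decomposition.

Three questions remain open. Our bounds for MINRES differ by a factor $\kappa^\gamma$ and do not cover momentum. The MINRES lower bound uses a tuned sketch, and random sketches may behave better. Finally, we have not analyzed the effect of rounding errors on either sub-solver.
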